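# Nearly Tight Round Bounds for High-Dimensional, Ill-Conditioned Consensus Optimization with Lipschitz Inverse Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds consensus optimization needs when the local costs are smooth, strongly convex and have $\delta$-Lipschitz inverse Hessians. This is the setting of the distributed Newton method of Tutunov, Bou Ammar and Jadbabaie. Let $\zeta$ bound the local gradients at the optimum and put $Z=\delta\zeta$. Let $\rho_1\ge\dots\ge\rho_n$ be the mean distances from the nodes to the network, and define

$$\mathcal R=\max_{1\le m\le n}\ \rho_m\min\{Z,\ m^{1/3}Z^{2/3}\}.$$

On every connected graph, every randomized protocol with $B$-bit messages needs $\Omega(\mathcal R/\ln Z)$ rounds, whatever its local computation. This holds when $Z$ exceeds a constant, the condition number is at least $nZ^2$, and the dimension $p$ is at least a constant times $Z^{10}\ln(nBZ)$. Conversely, if the graph is known, a dual Newton method with messages of $\tilde O(np^2)$ bits comes close to this bound. The gap is polylogarithmic when the mean distances are comparable. On all graphs it is $n^{o(1)}$ when $Z$, the condition number and the inverse accuracy are polynomial in $n$.

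## 1 Introduction

When data are spread over a network, waiting for messages often costs more than computing. Newton methods are attractive here because they trade longer messages and heavier local work for fewer rounds. Tutunov, Bou Ammar and Jadbabaie [1] proposed a dual Newton method for consensus and analyzed it under a distinctive hypothesis: the *inverses* of the local Hessians are Lipschitz. Their guarantee uses a step size that is polynomially small in the condition numbers of both the costs and the graph. We ask how few rounds any method can use under their hypothesis.

Existing lower bounds for consensus fall into two groups. The first restricts iterates to spans of local oracle answers [2, 3, 4]. For smooth costs its hard instances are quadratic, so they are solved by collecting the Hessians once. The second group allows arbitrary protocols but counts total bits [5, 6], and gives no bound on rounds once messages are long enough. On the algorithmic side, decentralized cubic Newton methods [7, 8] assume Lipschitz Hessians. Applied under the hypothesis of [1], their bounds remain polynomial in the condition number.

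The closest results come from centralized optimization. Quasi-self-concordant functions [9] can be minimized with exponent $2/3$ in the distance to the optimum [10, 11]. That exponent is optimal for Euclidean ball oracles [10], and Adil et al. [12] extend the lower bound to $\ell_q$ balls for zero-respecting methods. These lower bounds concern general convex functions accessed through an oracle. They do not apply to the class of [1], or to agents who know their own costs completely.

**Contributions:** We show that *i)* on every graph, all protocols need $\Omega(\mathcal R/\ln Z)$ rounds in the high-dimensional, ill-conditioned regime stated above (Theorem 1); *ii)* a Newton method that consults remote nodes less often nearly attains this bound, with only logarithmic dependence on the condition number (Theorem 2); and *iii)* in that regime the number of agents matters. On a complete graph the complexity is $\min\{Z,n^{1/3}Z^{2/3}\}$ up to logarithms, so acceleration stops helping at $n\approx Z$. To our knowledge, Theorem 1 is the first round lower bound for this class that applies to methods exchanging full Hessians. From [1] we use only the hypothesis and the dual formulation.

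## 2 Pointer Chasing on Networks

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with diameter $D$. In each round of a *protocol*, every node sends $B\ge 1$ bits to each neighbor. Nodes know $\mathcal G$, share random bits, and may compute anything from what they have seen. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

An *itinerary* is a sequence of nodes $v_1,\dots,v_k$ with $v_j\ne v_{j+1}$. Its *length* is $\sum_{j<k}\operatorname{dist}(v_j,v_{j+1})$. Put $N=(10nkB)^4$, and give node $v_j$ an independent, uniformly random table $\pi_j:[N]^{j-1}\to[N]$. Starting from the empty word $z_0$, define the letter $a_j=\pi_j(z_{j-1})$ and the word $z_j=z_{j-1}a_j$.

**Lemma 1.** *If a protocol runs for fewer rounds than the length of the itinerary, then any fixed node guesses $a_k$ correctly with probability less than $1/2$.*

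This is a crude network version of the Nisan–Wigderson bound [13]. Pointer chasing was used for network lower bounds in [14]. We include a proof because we need arbitrary itineraries.

## 3 Consensus with Lipschitz Inverse Hessians

### 3.1 Problem Class

Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and $x^\star$ minimizes $\sum_if_i$. Unmarked norms are Euclidean or operator norms.

**Assumption 1** (from [1]). Each $f_i$ is twice continuously differentiable, $\gamma I\preceq\nabla^2f_i\preceq\Gamma I$ with $\gamma>0$, and
$$\|(\nabla^2f_i(x))^{-1}-(\nabla^2f_i(y))^{-1}\|\le\delta\|x-y\|\quad\text{for all }x,y.$$

**Assumption 2.** $\|\nabla f_i(x^\star)\|\le\zeta$ for every $i$, and $\|x^\star\|\le\zeta/\gamma$.

The bound on $\|x^\star\|$ only serves to limit the number of digits in a message. All parameters are public, and we write $\kappa=\Gamma/\gamma$ and $Z=\delta\zeta$. A protocol *solves the problem to accuracy* $\epsilon\in(0,1]$ if, on every instance, with probability at least $2/3$, every node outputs a point within $\epsilon\zeta/\Gamma$ of $x^\star$.

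Replacing $f_i(x)$ by $af_i(bx)$ changes $(\gamma,\Gamma,\delta,\zeta)$ to $(ab^2\gamma,\,ab^2\Gamma,\,\delta/(ab),\,ab\zeta)$. This preserves $\kappa$, $Z$ and the task, so we may fix $\Gamma$ and $\delta$ as convenient.

Let $\rho_i=\frac1n\sum_v\operatorname{dist}(i,v)$, and number the nodes so that $\rho_1\ge\dots\ge\rho_n$. Define

$$\mathcal R(\mathcal G,Z)=\max_{1\le m\le n}\rho_m\min\{Z,m^{1/3}Z^{2/3}\}.$$

### 3.2 Dual Problem

Let $\phi_i=f_i^*$ be the Fenchel conjugate. The dual in [1] depends on its multipliers only through their image under the Laplacian. In terms of that image, it reads

$$\min\ \Phi(s)=\sum_i\phi_i(s_i)\qquad\text{subject to}\qquad\sum_is_i=0.$$

Its solution is $s_i^\star=\nabla f_i(x^\star)$, and $\nabla\phi_i(s_i^\star)=x^\star$. Thus $\zeta$ measures the distance from $0$ to the dual optimum.

**Lemma 2.**

*(a) If $f$ satisfies Assumption 1 and $\phi=f^*$, then $\Gamma^{-1}I\preceq\nabla^2\phi\preceq\gamma^{-1}I$ and*
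$$e^{-\delta\|u\|}\nabla^2\phi(s)\preceq\nabla^2\phi(s+u)\preceq e^{\delta\|u\|}\nabla^2\phi(s).$$

*(b) If $\phi$ is smooth, $\Gamma^{-1}I\preceq\nabla^2\phi\preceq\gamma^{-1}I$, and $\|D^3\phi(s)[u]\|\le\delta\|\nabla^2\phi(s)u\|$ for all $s,u$, then $\phi^*$ satisfies Assumption 1.*

Part (a) says that the dual is quasi-self-concordant with constant $\delta$, with no loss in $\kappa$ or $p$. For smooth functions of one variable it is a case of the conjugation rule of Sun and Tran-Dinh [15].

## 4 A Lower Bound for All Protocols

The hard instance behaves like a chain of blocks under dry friction. Each link is stiff until it is pushed in one of its special directions, and then it slides. A link has very many such directions, and the relevant one is determined by the earlier links. Chains that are flat near the origin are standard in oracle lower bounds [16]. Feldman [17] used exponentially many nearly orthogonal directions to build hard convex functions. The difficulty here is to satisfy Assumption 1 everywhere with an absolute constant.

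Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $K\ge3$, define $\psi$ by

$$\psi(0)=\psi'(0)=0,\qquad\psi''(t)=K^{\sigma((t-1)/\ln K)}-1.$$

Then $\psi$ vanishes on $(-\infty,1]$, and

$$0\le\psi''\le K,\qquad|\psi'''|\le C(1+\psi''),\qquad\psi'(2+\ln K)\ge K-1.\tag{1}$$

**Lemma 3.** *There are absolute constants $C_0,\delta_0\ge1$ with the following property. Let $K\ge3$, $R\ge1$ and $\eta\le1/(C_0KR^2)$. Let $\{w_a\}$ be a finite family of vectors with $\|w_a\|^2=2$ and $|\langle w_a,w_b\rangle|\le2\eta$ for $a\ne b$. Then there is a smooth function $\Lambda$ such that*

$$I\preceq\nabla^2\Lambda\preceq C_0KI,\qquad\|D^3\Lambda(s)[u]\|\le\delta_0\|\nabla^2\Lambda(s)u\|\quad\text{for all }s,u,$$

*and $\Lambda(s)=\frac12\|s\|^2+\sum_a\psi(\langle w_a,s\rangle)$ whenever $\|s\|\le R$.*

Friction accumulates along the chain, so each of $k$ links carries a force of order at most $k\ln Z/\delta$. A node holding $\mu$ links feels at most $\sqrt\mu$ times that force. This explains the budget in the next lemma.

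**Lemma 4.** *There are absolute constants $C,c_1>0$ for which the following holds. Suppose that*

$$Z\ge C,\qquad\kappa\ge nZ^2,\qquad p\ge CZ^{10}\ln(nBZ).\tag{2}$$

*Consider an itinerary with $k$ stops that visits each node at most $\mu$ times, where $k\sqrt\mu\le c_1Z/\ln Z$. Then solving the problem to accuracy $1$ takes at least as many rounds as the length of the itinerary.*

Choosing a long itinerary gives the main result.

**Theorem 1.** *Under (2), on every connected graph with $n\ge2$ nodes, every randomized protocol with $B$-bit messages that solves the problem to accuracy $1$ needs at least $c\,\mathcal R(\mathcal G,Z)/\ln Z$ rounds.*

Condition (2) allows $B$ to be exponential in $p/Z^{10}$. In high dimension the theorem therefore covers every implementation of [1] with polynomially many digits, as well as methods that transmit higher derivatives.

## 5 A Nearly Matching Newton Method

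In this section $\Gamma=\delta=1$, $Z\ge1$ and $L=\ln(3n\kappa Z/\epsilon)$. Node $n$ acts as leader. It *queries* node $i$ by sending $s_i$ and receiving $\nabla\phi_i(s_i)$ and $\nabla^2\phi_i(s_i)$. The method minimizes $\Phi$ over

$$Q=\Big\{s:\ \sum_is_i=0,\ \ \max_i\|s_i\|\le Z\Big\}.$$

**Newton Steps:** Let $F=\sum_{i\in I}\phi_i+G$, where $I$ is a set of nodes and $G$ is continuous and convex. One query to $I$ at $s$ gives, up to an additive constant, the quadratic part of the model

$$F_s(y)=G(y)+\sum_{i\in I}\Big[\phi_i(s_i)+\langle\nabla\phi_i(s_i),y_i-s_i\rangle+\frac e2(y_i-s_i)^{\mathsf T}\nabla^2\phi_i(s_i)(y_i-s_i)\Big].$$

An $\eta$-*minimizer* is a feasible point whose value is within $\eta$ of the minimum. The next lemma is the trust-region argument of [18, 19].

**Lemma 5.** *Let $V\subseteq Q$ be compact and convex, $s\in V$ and $t\in(0,1]$. Suppose that $t\|y_i-y_i'\|\le1$ for all $y,y'\in V$ and $i\in I$. If $s^+$ is an $\eta$-minimizer of $F_s$ on $(1-t)s+tV$, then*
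$$F(s^+)-\min_VF\le(1-t/8)\big(F(s)-\min_VF\big)+\eta.$$

Taking $V=Q$, all nodes in $I$, and $t=1/(2Z)$ gives a damped Newton method with $O(ZL)$ steps.

**Scales:** To do better, we use the norms $\|s\|_\infty=\max_i\|s_i\|$ and $\|s\|_w^2=\sum_i\|s_i\|^2/i$. The second puts more weight on remote nodes. For $S\ge1$, an *$S$-set* is a nonempty compact convex subset of $Q$ with diameter at most $2Z/S$ in $\|\cdot\|_\infty$ and at most $2Z\sqrt L/S^{3/2}$ in $\|\cdot\|_w$. Since $\sum_{i\le n}1/i\le L$, the set $Q$ is a $1$-set. Put

$$\tau_i=\min\{2Z,\ (2Z\sqrt{iL})^{2/3}\}.$$

On an $S$-set with $S\ge\tau_i$, the block $s_i$ varies by at most $1$, so a single model of $\phi_i$ serves on the whole set.

**Lemma 6.** *Let $1\le S\le S'$ and $\theta=S/(2S')$. Let $U$ be an $S$-set, and suppose that $\tau_i\le S'$ for all $i\in I$. Assume $\max_UF-\min_UF\le\Omega$ and $0<\eta\le\Omega/2$, and put $J=\ln(2\Omega/(\theta\eta))$.*

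*Then an $\eta$-minimizer of $F$ on $U$ can be found by solving $O(J^2/\theta)$ subproblems in sequence. Each asks for an $\eta(\theta/(80J))^3$-minimizer of $F_s+q$ on an $S'$-set $U'$ with $s\in U'\subseteq U$. Here $q$ is an explicit convex quadratic with $0\le q\le\Omega/2$ on $U'$.*

The proof uses the contracting proximal scheme of Doikov and Nesterov [20, 11]. We nest the lemma $h$ times, in the spirit of gradient sliding [21], so that remote nodes appear only in the outer loops.

**Theorem 2.** *Let $Z\ge1$, and let $\mathcal G$, $p$, $\kappa$ and $\epsilon\in(0,1]$ be arbitrary. For every integer $1\le h\le L$, a deterministic protocol with $B=O(np^2(hL+\ln p))$ solves the problem to accuracy $\epsilon$ in at most*

$$(ChL)^{2h+1}\,\min\{n,Z\}^{1/(3h)}\ \mathcal R(\mathcal G,Z)$$

*rounds. For $h=1$ it also takes at most $CL^3D\min\{Z,n^{1/3}Z^{2/3}\}$ rounds.*

## 6 Evaluation on Networks

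In this section we assume (2) and that $B$ is at least the message length of Theorem 2. The two conditions are compatible for all large $p$.

**Arbitrary Graphs:** Take $h=\max\{1,\lfloor\sqrt{\ln n/\ln L}\rfloor\}$. Theorems 1 and 2 then differ by a factor of at most $L^{O(1)}\exp(O(\sqrt{\ln n\,\ln L}))$. This is $n^{o(1)}$ when $\kappa$, $Z$ and $1/\epsilon$ are polynomial in $n$.

**Comparable Mean Distances:** If $\rho_n\ge cD$, the round complexity is

$$D\min\{Z,\ n^{1/3}Z^{2/3}\}$$

up to a factor $O(L^4)$. This covers stars, paths, square grids, bounded-degree expanders and all vertex-transitive graphs. When also $n\ge Z$, the damped Newton method after Lemma 5 is optimal up to logarithms.

**A Star with a Tail:** Attach a path of $\lceil n^{1/4}\rceil$ nodes to the center of a star, for $n$ nodes in total, and let $Z\ge n$. The path nodes have $\rho_i=O(n^{1/4})$, and all others have $\rho_i=\Theta(1)$. Hence $\mathcal R=\Theta(n^{1/3}Z^{2/3})$, as for the star alone. The diameter formula above would give $n^{7/12}Z^{2/3}$, so the number of remote nodes matters as well as their distance.

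## 7 Conclusions & Future Work

In high dimension and for large condition numbers, the product $\delta\zeta$ and the sorted mean distances nearly determine the round complexity under the hypothesis of [1]. We have not settled the logarithmic factors, the subpolynomial gap on general graphs, or the complexity outside (2). It would also be useful to reach the same number of rounds with shorter messages and without a leader.

## A Synopsis

Appendices B–E prove Lemmas 1–4, and Appendix F proves Theorem 1. Appendix G proves Lemmas 5 and 6, and Appendix H proves Theorem 2. Auxiliary notation is local to each appendix.

## B Proof of the Pointer Chasing Bound

By averaging, we may fix the random bits. Let $T$ be the number of rounds, and put $t_j=\sum_{l<j}\operatorname{dist}(v_l,v_{l+1})$. Then $T<t_k\le nk$.

A message is *generated at* $(v,t)$ if node $v$ computes it after $t$ rounds. We treat the guess as one more message, generated at time $T$. Call $(v,t)$, and the messages generated there, *$j$-early* if $t<t_j+\operatorname{dist}(v_j,v)$. The triangle inequality gives three facts.

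1. Every message that $v$ has received at a $j$-early point $(v,t)$ is $j$-early.
2. Every $j$-early point is $(j+1)$-early. At node $v_{j+1}$ the two notions coincide.
3. No point of $v_1$ is $1$-early, and the guess is $k$-early.

Let $Y_j$ consist of the $j$-early messages and the word $z_{j-1}$. By fact 1, the event $Y_j=y$ is a product set $\prod_vS_v(y)$. Here $S_v(y)$ is the set of inputs with which $v$, given the incoming messages recorded in $y$, produces its recorded messages and its letters of $z_{j-1}$. Conditionally on $Y_j=y$, the input of $v$ is therefore uniform on $S_v(y)$.

By fact 2, $Y_{j+1}$ determines $Y_j$. The letter $a_j$ belongs to $v_j\ne v_{j+1}$, so fact 2 also gives

$$S_{v_{j+1}}(Y_{j+1})=S_{v_{j+1}}(Y_j).\tag{3}$$

Let $\Delta_j$ be the expected total variation distance between the law of $a_j$ given $Y_j$ and the uniform law. By fact 3, $\Delta_1=0$.

For a value $y$ of $Y_j$ with word $z$, and for $a\in[N]$, let $\Delta(y,a)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+1}(za)$ given $Y_j=y$. By (3),

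$$\Delta_{j+1}=\mathbb E\,\Delta(Y_j,a_j)\le\Delta_j+\mathbb E\,\frac1N\sum_a\Delta(Y_j,a).$$

Before conditioning, the entries $\pi_{j+1}(za)$ are independent and uniform. Conditioning on $Y_j=y$ multiplies their joint density by at most $1/\Pr(Y_j=y)$. Pinsker's inequality and superadditivity of relative entropy with respect to a product measure give

$$2\sum_a\Delta(y,a)^2\le\ln\frac1{\Pr(Y_j=y)}.$$

The mean of the right side is the entropy of $Y_j$, which is at most $H=n^3kB+k\ln N$. By Cauchy–Schwarz, $\Delta_{j+1}\le\Delta_j+\sqrt{H/(2N)}$.

The guess is a function of $Y_k$. It is thus correct with probability at most $1/N+k\sqrt{H/(2N)}$, which is below $1/2$ for $N=(10nkB)^4$. ∎

## C Proof of the Dual Properties

In both parts, $\nabla f$ and $\nabla\phi$ are inverse diffeomorphisms, and
$$P(s):=\nabla^2\phi(s)=(\nabla^2f(\nabla\phi(s)))^{-1}.$$
This gives the eigenvalue bounds.

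**(a)** Assumption 1 says that $\|P(s)-P(s')\|\le\delta\|\nabla\phi(s)-\nabla\phi(s')\|$. So $P$ is Lipschitz, and hence differentiable almost everywhere.

Fix a point of differentiability, and let $T$ be the derivative of $P$ there. The trilinear form $T$ is fully symmetric, because each partial derivative of $\phi$ is twice differentiable at that point. The Lipschitz inequality gives $\|T[v]\|\le\delta\|Pv\|$. By symmetry,

$$|T[u,v,v']|\le\delta\|u\|\,\|Pv\|\,\|v'\|,\qquad\text{that is,}\qquad\|T[u]P^{-1}\|\le\delta\|u\|.$$

The symmetric matrix $P^{-1/2}T[u]P^{-1/2}$ is similar to $T[u]P^{-1}$. Therefore $\pm T[u]\preceq\delta\|u\|P$.

Fix $u$ and $v\ne0$. For almost every $s$, the Lipschitz function $t\mapsto\ln v^{\mathsf T}P(s+tu)v$ has derivative at most $\delta\|u\|$ in absolute value for almost every $t$. Integrating proves the claim for these $s$, and continuity extends it to all $s$.

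**(b)** For $f=\phi^*$, the derivative of $(\nabla^2f(x))^{-1}=P(\nabla f(x))$ along $v$ is $D^3\phi[P^{-1}v]$. Its norm is at most $\delta\|v\|$. ∎

## D Proof of the Link Construction

Let $M=C_1K$ and $r=R\sqrt M$, where the absolute constant $C_1\ge2$ is fixed below. We take $C_0\ge26C_1$, so that $\eta\le1/(26r^2)$. The constants $C$ in Steps 1–3 do not depend on $C_1$. Put $\Psi(s)=\sum_a\psi(\langle w_a,s\rangle)$.

**Step 1: few directions are active.** Let $\|s\|\le2r$, and call $a$ *active* if $\langle w_a,s\rangle>1$. By Gershgorin's theorem, any at most $13r^2$ of the vectors have a Gram matrix with spectrum in $[1,3]$. If they are all active, their number is at most $3\|s\|^2\le12r^2$. The interval $(12r^2,13r^2]$ contains an integer, so at most $12r^2$ indices are active.

Let $W$ have the active vectors as columns, and put $E=\operatorname{diag}(\psi''(\langle w_a,s\rangle))$. Then $\nabla^2\Psi=WEW^{\mathsf T}$ lies between $0$ and $3KI$. Moreover,
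$$D^3\Psi[u]=W\operatorname{diag}\big(\psi'''(\langle w_a,s\rangle)\langle w_a,u\rangle\big)W^{\mathsf T}.$$
Using (1) and $\|Wy\|\ge\|y\|$, we obtain

$$\|D^3\Psi[u]\|\le C(\|u\|+\|EW^{\mathsf T}u\|)\le C(\|u\|+\|\nabla^2\Psi\,u\|).\tag{4}$$

Since $\Psi$ vanishes near $0$, on the ball of radius $2r$ we also have

$$|\Psi|\le6Kr^2,\quad\|\nabla\Psi\|\le6Kr,\quad\|\nabla^2\Psi\|\le3K,\quad\|D^3\Psi\|\le CK.\tag{5}$$

**Step 2: a radial term.** Define
$$b(q)=M^{\sigma(\ln(2q/R^2)/\ln M)},\qquad G(s)=\int_0^{\|s\|^2/2}b(q)\,dq.$$
At $q=\|s\|^2/2$, we have $b=1$ if $\|s\|\le R$ and $b=M$ if $\|s\|\ge r$. Differentiation gives $0\le qb'\le Cb$ and $q^2|b''|\le Cb$.

Now $\nabla^2G=bI+b'ss^{\mathsf T}$, and $\|D^3G\|\le3b'\|s\|+|b''|\|s\|^3$. The last expression vanishes unless $\|s\|\ge R\ge1$. Hence

$$bI\preceq\nabla^2G\preceq CbI,\qquad\|D^3G\|\le Cb.\tag{6}$$

**Step 3: a cutoff.** Put $\chi(s)=1-\sigma(\|s\|/r-1)$ and $\Lambda=G+\chi\Psi$. This has the required form for $\|s\|\le R$.

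For $\|s\|<r$ we have $\chi=1$, so $\nabla^2\Lambda\succeq bI$ and $\|u\|\le b\|u\|\le\|\nabla^2\Lambda\,u\|$. By (6),
$$\|\nabla^2\Psi\,u\|\le\|\nabla^2\Lambda\,u\|+\|\nabla^2G\,u\|\le C\|\nabla^2\Lambda\,u\|.$$
Together with (4) and (6), this gives $\|D^3\Lambda[u]\|\le C\|\nabla^2\Lambda\,u\|$.

For $\|s\|\ge r$ we have $\nabla^2G=MI$ and $D^3G=0$. The function $\chi$ vanishes outside radius $2r$, and $\|D^j\chi\|\le Cr^{-j}$ for $j\le3$. By (5), the second and third derivatives of $\chi\Psi$ have norm at most $C_2K$, where $C_2\ge1$ does not depend on $C_1$.

Set $C_1=2C_2$. In the outer region, $\nabla^2\Lambda\succeq\frac M2I$ and $\|D^3\Lambda[u]\|\le\frac M2\|u\|\le\|\nabla^2\Lambda\,u\|$. In both regions $I\preceq\nabla^2\Lambda\preceq CMI$, so a large enough $C_0$ completes the proof. ∎

## E Proof of the Itinerary Bound

We may assume $k\ge2$. Normalize $\Gamma=1$ and $\delta=\delta_0$, so that $\gamma=1/\kappa$ and $\zeta=Z/\delta_0$. Set

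$$X=\frac{Z^2}{4C_0},\qquad K=3X+1,\qquad R=Z,\qquad\eta=Z^{-4},\qquad\lambda=3\ln Z.$$

For large $Z$, we have $C_0K\le Z^2\le\kappa$, $\lambda\ge3+\ln K$ and $X>2Z$. The hypothesis gives $k\lambda\sqrt\mu\le3c_1Z$. We choose $c_1$ small enough that

$$5k\lambda\sqrt\mu\le\zeta,\qquad2k^2\lambda\le X.\tag{7}$$

**The costs.** For each word $z$ over $[N]$ of length at most $k$, fix a public unit vector $u_z\in\mathbb R^d$, with $|\langle u_z,u_{z'}\rangle|\le\eta$ for $z\ne z'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability when $d=\lceil8\eta^{-2}k\ln N\rceil$.

By (2), $(k+1)d\le p$. We split $x\in\mathbb R^p$ into blocks $x^0,\dots,x^k\in\mathbb R^d$ and leftover coordinates.

Given the tables of Section 2, let $\Lambda_j$ be the function of Lemma 3 for the vectors

$$w_z=(u_z,\ u_{z\pi_j(z)}),\qquad z\in[N]^{j-1}.$$

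The words $z\pi_j(z)$ are distinct, so these vectors satisfy the hypothesis of that lemma. The cost $f_i$ is the sum of:

- $\Lambda_j^*(x^{j-1},x^j)$ for every $j$ with $v_j=i$;
- $\gamma/2$ times the squared norm of all coordinates that those terms do not use;
- for $i=1$ only, the linear term $-\alpha_0\langle u_{z_0},x^0\rangle$, where $\alpha_0$ is defined below.

Since $v_j\ne v_{j+1}$, the links of one node use disjoint blocks. Its Hessian is therefore block diagonal, and Lemmas 2(b) and 3 give Assumption 1.

**The minimizer.** The total weight of the quadratic terms on block $j$ is $\nu_j=(n-2)\gamma$ for $0<j<k$, and $\nu_j=(n-1)\gamma$ for $j\in\{0,k\}$. In particular $2\nu_jX\le1$.

Start with $\xi_k=X$ and $\alpha_{k+1}=0$. For $j=k,\dots,1$, define $\beta_j,t_j,\alpha_j,\xi_{j-1}$ by

$$\beta_j=\alpha_{j+1}+\nu_j\xi_j,\qquad\psi'(t_j)=\xi_j+\beta_j,\qquad\alpha_j=\beta_j+t_j,\qquad\xi_{j-1}=\xi_j+\alpha_j+\beta_j.$$

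We claim that these are well defined and satisfy

$$0\le\beta_j\le\alpha_j\le(k-j+1)\lambda,\qquad X\le\xi_{j-1}\le X+2(k-j+1)k\lambda\le2X.$$

Indeed, the bounds from the preceding step give $\beta_j\le(k-j)\lambda+1$ and $0<\xi_j+\beta_j\le3X=K-1$. By (1), there is a solution $t_j\in[1,2+\ln K]$. The claimed bounds then follow from $\lambda\ge3+\ln K$ and (7).

Finally, put $\alpha_0=\alpha_1+\nu_0\xi_0\le2k\lambda$. None of these numbers depends on the tables, so each node can construct its cost from its own input.

Let $s_j=(\alpha_ju_{z_{j-1}},\,-\beta_ju_{z_j})$. Then $\|s_j\|\le2k\lambda<R$. Among the vectors defining $\Lambda_j$, we have $\langle w_{z_{j-1}},s_j\rangle=t_j$, while every other inner product is at most $2k\lambda\eta\le1$. Hence

$$\nabla\Lambda_j(s_j)=s_j+\psi'(t_j)w_{z_{j-1}}=(\xi_{j-1}u_{z_{j-1}},\ \xi_ju_{z_j}).$$

Consider the point with blocks $x^j=\xi_ju_{z_j}$ and zero leftover coordinates. At this point $\nabla\Lambda_j^*=s_j$. Block $j\ge1$ of $\sum_i\nabla f_i$ is $(-\beta_j+\alpha_{j+1}+\nu_j\xi_j)u_{z_j}=0$. Block $0$ is $(\alpha_1+\nu_0\xi_0-\alpha_0)u_{z_0}=0$. So this point is $x^\star$.

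**Assumption 2.** We have $\gamma\|x^\star\|\le2\gamma X\sqrt{k+1}\le k\lambda\le\zeta$. The links of one node use disjoint blocks, so by (7),

$$\|\nabla f_i(x^\star)\|\le2k\lambda\sqrt\mu+\gamma\|x^\star\|+\alpha_0\le5k\lambda\sqrt\mu\le\zeta.$$

**Decoding.** The last block of $x^\star$ is $Xu_{z_k}$. The points $Xu_z$ are at distance at least $X>2\zeta$ from each other. Any point within $\zeta/\Gamma=\zeta$ of $x^\star$ thus determines $a_k$, and Lemma 1 applies. ∎

## F Proof of the Lower Bound

Put $Z'=c_1Z/\ln Z$. For large $Z$ we have $3\le Z'\le Z$. First let $m\le\min\{n,Z'/3\}$.

For a uniformly random permutation $\omega$ of the nodes,
$$\mathbb E\sum_{i\le m}\operatorname{dist}(i,\omega(i))=\sum_{i\le m}\rho_i\ge m\rho_m.$$
Fix $\omega$ for which the sum of distances is at least $m\rho_m$. Repeat the sequence $1,\omega(1),\dots,m,\omega(m)$ exactly

$$r=\Big\lfloor\tfrac12(Z'/m)^{2/3}\Big\rfloor\ge\tfrac14(Z'/m)^{2/3}$$

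times, and merge equal consecutive stops.

The resulting itinerary has $k\le2mr$ and $\mu\le2r$, so $k\sqrt\mu\le m(2r)^{3/2}\le Z'$. By Lemma 4, the number of rounds is at least
$$rm\rho_m\ge\tfrac14\rho_m\,m^{1/3}(Z')^{2/3}.$$

If instead $Z'/3<m\le n$, apply this bound to $m'=\lfloor Z'/3\rfloor\ge Z'/6$. Since $\rho_{m'}\ge\rho_m$, it gives at least $\rho_mZ'/8$ rounds.

In all, the number of rounds is at least $\mathcal R(\mathcal G,Z')/8\ge(Z'/Z)\,\mathcal R(\mathcal G,Z)/8$. ∎

## G Proof of the Newton and Scale Lemmas

**Proof of Lemma 5.** By Lemma 2(a), for $i\in I$, the Hessian of $\phi_i$ on $(1-t)s+tV$ is within a factor $e$ of its value at $s_i$. In particular $F\le F_s$ on this set.

Let $s^\circ$ minimize $F$ on $V$, and put $u=t(s^\circ-s)$. Taylor's formula gives
$$\phi_i(s_i+u_i)\ge\phi_i(s_i)+\langle\nabla\phi_i(s_i),u_i\rangle+\tfrac1{2e}u_i^{\mathsf T}\nabla^2\phi_i(s_i)u_i.$$
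Using this and the convexity of $G$ and $F$,

$$F_s(s+e^{-2}u)\le F(s)+e^{-2}\big(F(s+u)-F(s)\big)\le F(s)-te^{-2}\big(F(s)-F(s^\circ)\big).$$

The point $s+e^{-2}u$ is feasible, and $e^2<8$. ∎

**Proof of Lemma 6.** All norms in this proof are $\|\cdot\|_w$. Let $b=2Z\sqrt L/S^{3/2}$. Let $s^\circ$ minimize $F$ on $U$, with value $F^\circ$.

Let $N$ be the least integer with $2\Omega(1-\theta)^N\le\eta$. Since $\theta\le1/2$ and $\eta\le\Omega/2$, we have $1/\theta\le N\le2J/\theta$. Put
$$A_j=\frac{b^2}{\Omega}(1-\theta)^{-j},\qquad\omega=\frac{b^2}{100N^2}.$$
Then $A_N\le4b^2/\eta$.

*Outer loop.* Start from any $x_0=v_0\in U$. For $0\le j<N$, let $v_{j+1}$ be an $\omega$-minimizer on $U$ of

$$E_j(v)=A_{j+1}\big(F((1-\theta)x_j+\theta v)-F^\circ\big)+\tfrac12\|v-v_j\|^2,$$

and set $x_{j+1}=(1-\theta)x_j+\theta v_{j+1}$.

Let $P_j=A_j(F(x_j)-F^\circ)+\frac12\|v_j-s^\circ\|^2$. Then $P_0\le\frac32b^2$, and convexity gives $E_j(s^\circ)\le P_j$. If $\bar v$ is the exact minimizer of $E_j$ on $U$, strong convexity gives
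$$E_j(\bar v)+\tfrac12\|s^\circ-\bar v\|^2\le E_j(s^\circ),\qquad\|v_{j+1}-\bar v\|\le\sqrt{2\omega}.$$
As $U$ has diameter at most $b$, it follows that

$$P_{j+1}+\tfrac12\|v_{j+1}-v_j\|^2\le P_j+\omega+b\sqrt{2\omega}.$$

Summing yields $P_N+\frac12\sum_j\|v_{j+1}-v_j\|^2\le2b^2$. Hence $F(x_N)-F^\circ\le2b^2/A_N\le\eta$, and

$$\sum_j\|v_{j+1}-v_j\|\le2b\sqrt N.\tag{8}$$

*Finding $v_{j+1}$.* Try the radii $r=\sqrt\theta\,b,\ 2\sqrt\theta\,b,\ 4\sqrt\theta\,b,\dots$ in turn. For each, compute an $\omega$-minimizer $v$ of $E_j$ on $U_r=\{v'\in U:\|v'-v_j\|\le r\}$. Accept it if $\|v-v_j\|\le r/2$. This happens at the latest when $r\ge2b$, so every radius tried is below $4b$.

Note that $\sqrt{2\omega}\le\theta b/7\le r/7$. On acceptance, the exact minimizer on $U_r$ is therefore at distance less than $r$ from $v_j$. It must equal $\bar v$, so $v$ is a valid choice of $v_{j+1}$.

If $r\ge5\|v_{j+1}-v_j\|$, then $\bar v\in U_r$, and the trial at radius $r$ is accepted because $r/5+2r/7<r/2$. So the last radius is at most $\max\{\sqrt\theta\,b,\,10\|v_{j+1}-v_j\|\}$. By (8) and $N\ge1/\theta$, the sum of all radii over all $j$ is $O(N\sqrt\theta\,b)$.

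*One trial.* Substitute $y=(1-\theta)x_j+\theta v$. It suffices to minimize $F+q$ on $V=(1-\theta)x_j+\theta U_r\subseteq U$ to accuracy $\eta/(400N^2)\le\omega/A_{j+1}$, where

$$q(y)=\frac{\|y-(1-\theta)x_j-\theta v_j\|^2}{2\theta^2A_{j+1}}\in[0,\Omega/2].$$

Put $t=\sqrt\theta\,b/r$, so that $1/(10N)\le t\le1$. For $s\in V$, the set $(1-t)s+tV$ has diameter at most $2\theta Z/S$ in $\|\cdot\|_\infty$ and at most $2\theta^{3/2}b$ in $\|\cdot\|_w$. It is thus an $S'$-set, and Lemma 5 applies to $F+q$.

Solve each subproblem to accuracy $\eta'=\eta(\theta/(80J))^3\le\eta/(40N)^3$. After $l$ steps, the gap is at most
$$\tfrac32\Omega(1-t/8)^l+\frac{8\eta'}t\le\tfrac32\Omega(1-t/8)^l+\frac{\eta}{800N^2}.$$
So $O(J/t)=O(Jr/(\sqrt\theta\,b))$ steps suffice. Summing over all radii gives $O(JN)=O(J^2/\theta)$ subproblems. ∎

## H Proof of the Upper Bound

**Levels.** Put $S_0=1$ and $S_\ell=\tau_1(\tau_n/\tau_1)^{\ell/h}$ for $1\le\ell\le h$. The sets $I_\ell=\{i:S_{\ell-1}<\tau_i\le S_\ell\}$ partition the nodes.

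A *level-$\ell$ task* asks for an $\eta_\ell$-minimizer, on an $S_\ell$-set, of $\sum_{i\in I_{\ell+1}\cup\dots\cup I_h}\phi_i$ plus a convex quadratic known to the leader. The objective must vary by at most $\Omega_\ell=5\cdot2^\ell n\kappa Z^2$ on that set. The accuracies are

$$\eta_0=\frac{\epsilon^2}{8\kappa^2},\qquad\eta_\ell=\frac{\eta_{\ell-1}}2\Big(\frac{\theta_\ell}{80J_\ell}\Big)^3,\qquad\text{where}\quad\theta_\ell=\frac{S_{\ell-1}}{2S_\ell},\quad J_\ell=\ln\frac{2\Omega_{\ell-1}}{\theta_\ell\eta_{\ell-1}}.$$

Each level increases $\ln(\Omega_\ell/\eta_\ell)$ by $O(L)+3\ln J_\ell$. Since $h\le L$, induction gives $J_\ell=O(hL)$ and $\ln(1/\eta_h)=O(hL)$.

For $s\in Q$, the identities $\nabla\phi_i(s_i^\star)=x^\star$ and $\sum_i(s_i-s_i^\star)=0$ give

$$\tfrac12\sum_i\|s_i-s_i^\star\|^2\le\Phi(s)-\Phi(s^\star)\le2n\kappa Z^2.$$

So minimizing $\Phi$ on $Q$ is a level-$0$ task. Its output $s$ satisfies $\|\nabla\phi_n(s_n)-x^\star\|\le\kappa\sqrt{2\eta_0}=\epsilon/2$. The leader rounds $\nabla\phi_n(s_n)$ with error at most $\epsilon/2$ and broadcasts it. This achieves the required accuracy, since $\zeta/\Gamma=Z\ge1$. A level-$h$ task is an explicit convex program and needs no communication.

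**Recursion and rounding.** To solve a level-$(\ell-1)$ task, apply Lemma 6 with $I=I_\ell$. Each subproblem needs one query to $I_\ell$. The query returns gradients and symmetric Hessians with errors at most $\xi=\eta_h/(6n)$.

The rounded models are convex, because $\nabla^2\phi_i\succeq I$. Each block in $I_\ell$ varies by at most $1$ on an $S_\ell$-set, so rounding changes the objective by at most $3n\xi\le\eta_\ell/2$. An $\eta_\ell$-minimizer of the rounded problem is thus a $2\eta_\ell$-minimizer of the exact one, as Lemma 6 requires.

On that set we also have $0\le F_s-F\le en\kappa/2$. The new objective therefore varies by at most $\frac32\Omega_{\ell-1}+en\kappa/2+1\le\Omega_\ell$, so the subproblem is a level-$\ell$ task.

**Message length.** Both $\nabla\phi_i$ and $\nabla^2\phi_i$ are $\kappa$-Lipschitz. By Assumption 2, their norms are $O(\kappa Z)$ near $Q$. Thus $O(hL+\ln p)$ bits per entry suffice for query points and replies. Along a shortest-path tree, an edge carries at most $n$ packets of $O(p^2)$ entries in a round.

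**Rounds.** Averaging the triangle inequality gives $\operatorname{dist}(i,n)\le\rho_i+\rho_n\le2\rho_i$. A query to $I_\ell$ therefore takes at most $4\max_{i\in I_\ell}\rho_i$ rounds. The number of such queries is at most

$$\prod_{j\le\ell}\frac{CJ_j^2}{\theta_j}\le(ChL)^{2\ell}S_\ell.$$

For $i\in I_\ell$, we have $S_\ell\le(\tau_n/\tau_1)^{1/h}\tau_i$. From the definition of $\tau_i$,

$$\tau_n/\tau_1\le\min\{n,2Z\}^{1/3},\qquad\rho_i\tau_i\le2L\,\mathcal R(\mathcal G,Z).$$

Summing over $\ell$, and adding at most $2\rho_1\le2\mathcal R(\mathcal G,Z)$ rounds for the broadcast, proves the first bound.

For $h=1$ there are $O(L^2\tau_n)$ queries of at most $2D$ rounds each, and $\tau_n\le2L\min\{Z,n^{1/3}Z^{2/3}\}$. This proves the second bound. ∎
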